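# A Short Proof of the Optimality of Online Change Detection via Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This article revisits the main result of Kalinke and Gavioli-Akilagun (2025): the detection delay bound for their Online RFF-MMD procedure, and its minimax optimality up to logarithmic terms. We project a single test statistic onto the direction in which the mean of the random features jumps. The delay bound then follows from two scalar inequalities, Chernoff's for the frequencies and Hoeffding's for the data. The argument never approximates the kernel, which has two benefits. First, the distributions need not have compact support. Second, for a change of size $\Delta$ and a level $\alpha$, it suffices to use $32\log(2/\alpha)/\Delta^2$ features in any dimension. The minimax lower bound follows from one application of the Cauchy–Schwarz inequality.

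## 1 Introduction

An online change detector reads a stream one observation at a time and should raise an alarm soon after the distribution of the stream changes. Kalinke and Gavioli-Akilagun [1] proposed such a detector, Online RFF-MMD, which needs neither reference data nor a window parameter. It compares recent and older observations through the maximum mean discrepancy (MMD; [2]), computed with $r$ random Fourier features (RFFs; [3]).

Their main result has two halves. If a change of size $\Delta$ in MMD occurs after $\eta$ observations, and $\eta$ and $r$ are large enough, then the delay is $\mathcal O(\log(2\eta/\alpha)/\Delta^2)$ with probability at least $1-\alpha$ [1, Theorem 3]. Conversely, no detector with false alarm probability at most $\alpha$ can improve on the order $\log(1/\alpha)/\Delta^2$ [1, Theorem 4].

The original proof of the upper bound passes from the RFF statistic to the exact kernel statistic, and from there to the population MMD. The first step needs a uniform approximation theorem for the kernel. The second needs bias and concentration bounds for norms in a Hilbert space, as well as a ghost sample to handle a block that straddles the change. We avoid both steps. Detection only requires a norm to be large, and a norm is at least any one of its projections.

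Our contributions are the following.

- **Detection delay:** We prove [1, Theorem 3] using only two tail bounds for sums of bounded independent real random variables.
- **Minimax optimality:** We prove [1, Theorem 4] from the second moment of one likelihood ratio.
- **Weaker assumptions:** The shorter proofs give stronger statements (Table 1). In particular, the order of our requirement on $r$ cannot be improved in general.

Section 2 discusses earlier work and Section 3 fixes notation. The upper bound is stated in Section 4 and the lower bound in Section 5. Section 6 lists limitations. The appendix holds two complements and all proofs, of which the two main ones are in Appendices A.3.1 and A.3.2.

**Table 1.** The two proofs of the delay bound. The quantity $h$ depends on the dimension, the support and the kernel; see Section 4.2.

| | [1, Theorem 3] | Theorem 1 below |
|---|---|---|
| Tool for the frequencies | uniform kernel approximation [4] | Chernoff's inequality |
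| Tools for the data | ghost sample, MMD bias bound, McDiarmid's inequality | Hoeffding's inequality |
| Support of the data | compact | arbitrary |
| Order of $r$ | $(h^2+\log(2/\alpha))/\Delta^4$ | $\log(2/\alpha)/\Delta^2$ |
| Constant in the delay | about $26\,500$ | $256$ |

## 2 Related work

The detector, its thresholds and the results we reprove are due to [1]. Later work builds on or discusses the detector [5, 6], but we know of no other proof of its delay bound. Examining the split that coincides with the change point is a common device; see, for example, [7]. It also appears in the proof of the multiple change point result in [1, Theorem 5], where it is still combined with uniform kernel approximation.

For offline testing, Sutherland and Schneider [8, Section 3.3] observed that one MMD value can be approximated without approximating the kernel uniformly. They give an additive error bound for a fixed pair of samples. Choi and Kim [9] separate the randomness of the frequencies from that of the data in their study of permutation tests. Their variance bound already exhibits the scaling $r\asymp\Delta^{-2}$ at fixed power. These are the closest precedents for our treatment of the frequencies. We apply a one-sided multiplicative bound to the population quantity, so the exact kernel statistic never appears. The direction onto which we project is the witness function of [2] for the random kernel.

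Lower bounds on the delay by change of measure go back to Lai [10]. The proof in [1] follows the finite-sample version of Yu et al. [11], which truncates the log-likelihood ratio. We use the standard $\chi^2$ method instead [12, Chapter 2]. The second moment of the likelihood ratio also governs the latency bound of Huang and Veeravalli [13].

## 3 Preliminaries

We describe the model in Section 3.1 and the two-sample statistic in Section 3.2.

### 3.1 Problem statement

Let $P\ne Q$ be Borel probability measures on $\mathbb R^d$. The observations $X_1,X_2,\dots$ are independent, with law $P$ up to and including time $\eta$ and law $Q$ afterwards. The value $\eta=\infty$ means that there is no change.

A detector is a stopping time $N\in\mathbb N\cup\{\infty\}$ of the filtration $\mathcal F_t=\sigma(U,X_1,\dots,X_t)$. Here $U$ is auxiliary randomness independent of the stream, such as the random frequencies below. We write $\mathbb P_\eta$ and $\mathbb E_\eta$ for probability and expectation over both $U$ and the stream. A detector has *level* $\alpha\in(0,1)$ if $\mathbb P_\infty(N<\infty)\le\alpha$ for every $P$.

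### 3.2 Kernel two-sample statistics

**Assumption 1.** The kernel $K$ is real-valued and has the form $K(x,y)=\int e^{\mathrm i w^{\mathsf T}(x-y)}\,\mathrm d\Lambda(w)$, where $\Lambda$ is a probability measure with support $\mathbb R^d$.

This covers every kernel admitted by [1, Assumption 1], with the normalization $K(\mathbf 0,\mathbf 0)=1$ used there. Put $\nu=P-Q$ and $\Delta=\operatorname{MMD}_K[P,Q]>0$. By Fubini's theorem (see also [14, Corollary 4]),

$$
\Delta^2=\iint K\,\mathrm d\nu\,\mathrm d\nu=\int g\,\mathrm d\Lambda,
\qquad\text{where}\quad
g(w)=\Big|\int e^{\mathrm i w^{\mathsf T}x}\,\mathrm d\nu(x)\Big|^2\in[0,4].
\tag{1}
$$

In particular, $\Delta^2\le4$.

Draw frequencies $\omega=(\omega_1,\dots,\omega_r)$ independently from $\Lambda$. The feature map is

$$
z(x)=\frac1{\sqrt r}\big(\sin\omega_j^{\mathsf T}x,\ \cos\omega_j^{\mathsf T}x\big)_{j=1}^r\in\mathbb R^{2r},
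$$

and its Euclidean norm is $\|z(x)\|=1$. For fixed $\omega$, the pre- and post-change means of the features differ by

$$
\theta=\int z\,\mathrm d\nu,
\qquad\text{and}\qquad
\|\theta\|^2=\frac1r\sum_{j=1}^r g(\omega_j).
\tag{2}
$$

The normalized RFF-MMD statistic at time $n$ and split $s\in\{1,\dots,n-1\}$ is $\|V_{s,n}\|$, where

$$
V_{s,n}=\sqrt{\frac{s(n-s)}{n}}\Bigg(\frac1s\sum_{i=1}^s z(X_i)-\frac1{n-s}\sum_{i=s+1}^n z(X_i)\Bigg)=:\sum_{i=1}^n a_i\,z(X_i).
\tag{3}
$$

The deterministic weights in (3) satisfy $\sum_i a_i=0$ and $\sum_i a_i^2=1$.

## 4 Detection delay of Online RFF-MMD

We recall the detector in Section 4.1 and state its delay bound in Section 4.2.

### 4.1 The stopping time

For $\alpha\in(0,1)$, the stopping time of [1, Section 4.1] is

$$
N=\inf\Big\{n\ge2:\ \|V_{n-2^j,\,n}\|>\lambda_n\ \text{ for some integer } j\ge0 \text{ with } 2^{j+1}\le n\Big\},
\tag{4}
$$

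with thresholds

$$
\lambda_n=\sqrt2+\sqrt{2\log\frac{n\,(\log_2n)^2\log_2(2n)}{\alpha}}.
\tag{5}
$$

These are the smallest thresholds allowed by [1, Theorem 2], and the ones for which the delay is analyzed in [1]. That theorem says that $N$ has level $\alpha$. The delay bound does not use this fact, but we include its proof in Appendix A.4.

### 4.2 Theoretical results

**Theorem 1.** *Let Assumption 1 hold and let $N$ be given by (4) and (5). If*

$$
\eta\ge256\,\frac{\log(2\eta/\alpha)}{\Delta^2}
\qquad\text{and}\qquad
r\ge32\,\frac{\log(2/\alpha)}{\Delta^2},
\tag{6}
$$

*then, with $\mathbb P_\eta$-probability at least $1-\alpha$,*

$$
(N-\eta)^+\le256\,\frac{\log(2\eta/\alpha)}{\Delta^2}.
\tag{7}
$$

Theorem 1 contains [1, Theorem 3]. That result has the same condition on $\eta$ with an absolute constant $C_1$, and bounds the delay by $1\vee C_3\log(2\eta/\alpha)/\Delta^2$. It further assumes that $P$ and $Q$ are supported in a compact set $\mathcal X$ and that

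$$
\sqrt r\ge C_2\,\frac{h+\sqrt{2\log(2/\alpha)}}{\Delta^2},
\tag{8}
$$

where $h\ge0$ depends on $d$, the volume of $\mathcal X$ and the second moment of $\Lambda$. With $C_2=8$, condition (8) and $\Delta^2\le4$ give

$$
r\ge\frac{128\log(2/\alpha)}{\Delta^4}\ge\frac{32\log(2/\alpha)}{\Delta^2}.
$$

Hence [1, Theorem 3] holds with $C_1=C_3=256$ and $C_2=8$.

Theorem 1 also covers cases that the original statement excludes, such as Gaussian data, or the Laplace kernel, whose spectral measure has no second moment.

## 5 Minimax optimality

Let $\mathbf 1=(1,\dots,1)^{\mathsf T}$ and define

$$
C_K=\frac{1-K(\mathbf 0,\mathbf 1)}4=\frac14\int\big(1-\cos w^{\mathsf T}\mathbf 1\big)\,\mathrm d\Lambda(w).
$$

This constant is positive because $\Lambda$ has full support. The hard instance is a fair coin that becomes biased. As in [1], we place it on the points $\mathbf 0$ and $\mathbf 1$.

**Theorem 2.** *Let Assumption 1 hold. For $\varepsilon\in(0,1]$, let*

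$$
P=\tfrac12\delta_{\mathbf 0}+\tfrac12\delta_{\mathbf 1},
\qquad
Q=\tfrac{1-\varepsilon}2\,\delta_{\mathbf 0}+\tfrac{1+\varepsilon}2\,\delta_{\mathbf 1}.
$$

*Let $\alpha\in(0,1)$ and let $N$ be any detector with $\mathbb P_\infty(N<\infty)\le\alpha$ for this $P$. Then, for every $\eta\in\mathbb N$,*

$$
\mathbb P_\eta\Big(N>\eta+C_K\frac{\log(1/\alpha)}{\Delta^2}\Big)\ge1-\alpha^{1/4}.
$$

In particular, for all $\alpha\le1/16$,

$$
\inf_{N\text{ of level }\alpha}\ \sup_{\eta>1,\ P\ne Q}\ \mathbb P_\eta\Big(N\ge\eta+C_K\frac{\log(1/\alpha)}{\Delta^2}\Big)\ge\frac12.
$$

This is [1, Theorem 4] with $\alpha_0=1/16$ and $\beta_0=1/2$. Varying $\varepsilon$ shows that the bound also holds at every prescribed signal size $\Delta^2\in(0,2C_K]$.

## 6 Limitations

As in [1], the observations are independent, and the upper and lower bounds differ by a term of order $\log(2\eta)/\Delta^2$. Lower bounds that grow with the change time or the horizon can be found in [6, 13]. The requirement on $r$ still involves the unknown $\Delta$, which Appendix A.2 shows to be unavoidable for this detector. We have not optimized the constants.

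## A Appendix

Appendices A.1 and A.2 state two complements, on which Theorems 1 and 2 do not depend. The proofs are in Appendix A.3. Appendix A.4 proves the false alarm bound, and Appendix A.5 states the textbook inequalities we use.

### A.1 The grid of merged windows

The implementation in [1, Algorithm 1 and Example 1] merges windows of equal size. When $X_n$ arrives, the stored windows therefore follow the binary expansion of $n-1$, and the tested splits are

$$
G_n'=\big\{2^j\lfloor(n-1)/2^j\rfloor:\ 1\le2^j\le n-1\big\}.
$$

This grid differs from the one in (4). At $n=7$, it is $\{4,6\}$ rather than $\{5,6\}$. Our proof applies to it with little change.

**Proposition 1.** *Let $N'$ be the first $n\ge2$ such that $\|V_{s,n}\|>\lambda_n$ for some $s\in G_n'$. Then $N'$ has level $\alpha$, and Theorem 1 holds for $N'$ with $256$ replaced by $1024$ in (6) and (7).*

### A.2 Sharpness of the number of features

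Finitely many frequencies can all miss the region where two characteristic functions differ [15, Proposition 1]; see also [9]. The next result quantifies this observation for the stopping time (4).

**Proposition 2.** *Let $d=1$ and $K(x,y)=e^{-(x-y)^2/2}$. There are pairs $P\neq Q$ with arbitrarily small $\Delta$ such that, for all $\eta$, $r$ and $\alpha$,*

$$
\mathbb P_\eta(N=\infty)\ge(1-\alpha)\,e^{-30r\Delta^2}.
$$

For these pairs, stopping at all with probability $1-\alpha$ requires $r\ge\log\big((1-\alpha)/\alpha\big)/(30\Delta^2)$. For $\alpha\le1/4$, this matches (6) up to an absolute constant.

### A.3 Proofs

#### A.3.1 Proof of Theorem 1

*Proof.* Put $L=\log(2\eta/\alpha)$. Since $\Delta^2\le4$, condition (6) gives $\eta\ge64\log2$, so $L\ge1$. Let $m$ be the power of two with

$$
128L/\Delta^2\le m<256L/\Delta^2,
$$

and let $n=\eta+m$. By (6) we have $m\le\eta$, that is, $2m\le n\le2\eta$. Thus the split $\eta=n-m$ is among those tested at time $n$. It suffices to show that $\mathbb P_\eta(\|V_{\eta,n}\|\le\lambda_n)\le\alpha$. Since $\log_2n\le\log_2(2n)\le n\le2\eta$, the threshold satisfies

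$$
\lambda_n\le\sqrt2+\sqrt{2\log(n^4/\alpha)}\le\sqrt2+\sqrt{8L}\le3\sqrt{2L}.
\tag{9}
$$

*The frequencies.* By (1) and (2), $r\|\theta\|^2/4$ is a sum of independent $[0,1]$-valued variables, and its mean is $r\Delta^2/4$. Chernoff's inequality (Theorem 3) and (6) give

$$
\mathbb P_\eta\big(\|\theta\|^2\le\Delta^2/2\big)\le e^{-r\Delta^2/32}\le\alpha/2.
\tag{10}
$$

*The data.* Fix any $\omega$ with $\|\theta\|^2>\Delta^2/2$. Then $u=\theta/\|\theta\|$ is a fixed unit vector, and

$$
\|V_{\eta,n}\|\ge S:=\langle u,V_{\eta,n}\rangle=\sum_{i=1}^n a_i\langle u,z(X_i)\rangle.
$$

The summands are independent, the $i$-th is bounded in absolute value by $|a_i|$, and $\sum_i a_i^2=1$. By (3) and $\eta/n\ge1/2$,

$$
\mathbb E_\eta[S\mid\omega]=\sqrt{\frac{\eta m}{n}}\,\|\theta\|\ge\frac{\sqrt m\,\Delta}2\ge4\sqrt{2L}.
\tag{11}
$$

By (9), (11) and Hoeffding's inequality (Theorem 4),

$$
\mathbb P_\eta\big(\|V_{\eta,n}\|\le\lambda_n\mid\omega\big)
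\le\mathbb P_\eta\big(S\le\mathbb E_\eta[S\mid\omega]-\sqrt{2L}\ \big|\ \omega\big)
\le e^{-L}\le\alpha/2.
\tag{12}
$$

Integrating (12) over these $\omega$ and adding (10) completes the proof. ∎

#### A.3.2 Proof of Theorem 2

*Proof.* Since $Q-P=\frac\varepsilon2(\delta_{\mathbf 1}-\delta_{\mathbf 0})$, we have $\Delta^2=\frac{\varepsilon^2}{4}\big(2-2K(\mathbf 0,\mathbf 1)\big)=2C_K\varepsilon^2$. Hence

$$
t:=C_K\frac{\log(1/\alpha)}{\Delta^2}=\frac{\log(1/\alpha)}{2\varepsilon^2}.
$$

Let $m=\lfloor t\rfloor$ and $A=\{N\le\eta+t\}=\{N\le\eta+m\}\in\mathcal F_{\eta+m}$. On $\mathcal F_{\eta+m}$, the density of $\mathbb P_\eta$ with respect to $\mathbb P_\infty$ is $R=\prod_{i=\eta+1}^{\eta+m}\frac{\mathrm dQ}{\mathrm dP}(X_i)$. Under $\mathbb P_\infty$, its factors are independent and uniform on $\{1-\varepsilon,1+\varepsilon\}$. Therefore

$$
\mathbb E_\infty[R^2]=(1+\varepsilon^2)^m\le e^{t\varepsilon^2}=\alpha^{-1/2}.
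$$

Since $\mathbb P_\infty(A)\le\alpha$, the Cauchy–Schwarz inequality gives

$$
\mathbb P_\eta(A)=\int_A R\,\mathrm d\mathbb P_\infty\le\sqrt{\mathbb E_\infty[R^2]\;\mathbb P_\infty(A)}\le\alpha^{1/4}.
$$

Taking complements proves the theorem. ∎

#### A.3.3 Proof of Proposition 1

*Proof.* The size of $G_n'$ is the number of ones in the binary expansion of $n-1$, which is at most $\log_2n$. Lemma 1 below therefore shows that $N'$ has level $\alpha$.

For the delay, follow Appendix A.3.1, now taking $m$ to be the power of two in $[256L/\Delta^2,\,512L/\Delta^2)$. Put $s=m\lceil\eta/m\rceil$ and $n=s+m$. Then $s=m\lfloor(n-1)/m\rfloor\in G_n'$ and

$$
\eta\le s<n<\eta+2m\le2\eta.
$$

Thus (9) and (10) still hold. Exactly $\eta$ of the first $s$ observations have law $P$. So for $\|\theta\|^2>\Delta^2/2$, the projection $S=\langle u,V_{s,n}\rangle$ satisfies

$$
\mathbb E_\eta[S\mid\omega]=\sqrt{\frac{sm}n}\,\frac\eta s\,\|\theta\|\ge\frac{\sqrt m}2\,\|\theta\|\ge4\sqrt{2L}.
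$$

This replaces (11), and (12) follows for $V_{s,n}$. Hence $N'\le n<\eta+1024L/\Delta^2$ with probability at least $1-\alpha$. ∎

#### A.3.4 Proof of Proposition 2

*Proof.* The density $(1-\cos bx)/(\pi bx^2)$ has characteristic function $(1-|w|/b)^+$. Fix $b\in(0,1/2]$, and let $P$ and $Q$ be the laws of this form with parameters $b$ and $b/2$. Then $g$ vanishes outside $[-b,b]$, and

$$
\int g(w)\,\mathrm dw=4\int_0^{b/2}(w/b)^2\,\mathrm dw=b/6.
$$

Here $\Lambda$ is the standard normal law, whose density lies between $1/3$ and $2/5$ on $[-b,b]$. It follows that $b/18\le\Delta^2\le b/15$, so $\Delta\to0$ as $b\to0$. Moreover,

$$
p:=\Lambda([-b,b])\le4b/5\le\min\{1/2,\ 15\Delta^2\}.
$$

All $r$ frequencies fall outside $[-b,b]$ with probability $(1-p)^r\ge e^{-2pr}\ge e^{-30r\Delta^2}$. For such $\omega$, (2) gives $\theta=0$, and Lemma 1 gives $\mathbb P_\eta(N=\infty\mid\omega)\ge1-\alpha$. ∎

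### A.4 Auxiliary results

The following lemma is essentially [1, Theorem 2], with the same method of proof. We state it for equal feature means and a general grid. The proofs of Theorems 1 and 2 do not use it.

**Lemma 1.** *Fix $\omega$ and suppose that the independent vectors $z(X_i)$ all have the same mean $\mu$. For each $n\ge2$, let $G_n\subseteq\{1,\dots,n-1\}$ be a deterministic set of size at most $\log_2n$. Then the probability that $\|V_{s,n}\|>\lambda_n$ for some $n\ge2$ and $s\in G_n$ is at most $\alpha$.*

*Proof.* Since $\sum_ia_i=0$, we have $V_{s,n}=\sum_ia_i(z(X_i)-\mu)$. By independence, $\mathbb E\|V_{s,n}\|^2=1-\|\mu\|^2\le1$, so $\mathbb E\|V_{s,n}\|\le1$. Changing $X_i$ changes $\|V_{s,n}\|$ by at most $2|a_i|$. Theorem 5 therefore gives $\mathbb P(\|V_{s,n}\|>1+t)\le e^{-t^2/2}$ for $t>0$. By (5) and a union bound, the probability in question is at most

$$
\sum_{n\ge2}\frac{\alpha}{n\log_2(n)\log_2(2n)}\le\sum_{l\ge1}\frac{\alpha}{l(l+1)}=\alpha,
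$$

where we grouped the terms with $2^l\le n<2^{l+1}$. ∎

### A.5 External statements

The three inequalities below are classical and can be found in [16]. In each, $Y_1,\dots,Y_n$ are independent. The third is needed only for Lemma 1.

**Theorem 3 (Chernoff).** *If $Y_i\in[0,1]$ and $S=\sum_iY_i$, then $\mathbb P(S\le\mathbb E[S]/2)\le e^{-\mathbb E[S]/8}$.*

**Theorem 4 (Hoeffding).** *If $|Y_i|\le c_i$ and $S=\sum_iY_i$, then $\mathbb P(S\le\mathbb E[S]-t)\le\exp\big(-t^2/(2\sum_ic_i^2)\big)$ for all $t>0$.*

**Theorem 5 (McDiarmid).** *Let $Z=f(Y_1,\dots,Y_n)$, where $f$ is measurable and changing its $i$-th argument changes its value by at most $c_i$. Then $\mathbb P(Z\ge\mathbb E[Z]+t)\le\exp\big(-2t^2/\sum_ic_i^2\big)$ for all $t>0$.*
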